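\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dtv}{d_{TV}}

\title{A Short Proof of the Risk Bound for the\\ Model-Powered Conditional Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conditional independence test of Sen, Suresh, Shanmugam, Dimakis and Shakkottai, in which a classifier learns to separate observed samples from samples made by a nearest-neighbor bootstrap. Their main theorem bounds the risk of this classifier although its training samples are dependent. We give a one-page proof of the underlying uniform deviation bound. We pool the data with a ghost sample, fix the pool, and randomize only the role that each point plays in the bootstrap. The nearest-neighbor graph of the pool is then deterministic, and the bound follows from McDiarmid's inequality, Sauer's lemma and an elementary count of degrees. This recovers the full theorem. It also removes the smoothness assumptions from the excess risk bound and improves its rate from $n^{-1/3}$ to $n^{-1/2}$, up to logarithms.
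\end{abstract}

\section{Introduction}

Conditional independence (CI) tests are a basic tool in causal discovery and in learning graphical models. Random vectors $X$ and $Y$ are independent given $Z\in\RR^d$ when their joint density $f(x,y,z)$ equals $f^{CI}(x,y,z)\triangleq f(x|z)f(y|z)f(z)$. Sen et al.~\cite{sen} test this identity with a classifier. They imitate a draw from $f^{CI}$ by giving an observed sample the $Y$-value of its nearest neighbor in $Z$, and they ask the classifier to tell imitations from originals.

Their main theorem \cite[Theorem 2]{sen} says that the trained classifier is nearly the best in its class. For a rich enough class, its error therefore reveals the distance between $f$ and $f^{CI}$. The difficulty is that all the imitations borrow from one set of neighbors, and so are dependent. We handle this in three steps.

$(i)$ We pool the data with an independent copy, arrange the pool in rows of six, and shuffle each row. The column in which a point lands determines its role. Given the pool, the only randomness lies in $n$ independent shuffles.

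$(ii)$ Almost every point finds the neighbor it needs among its $O(\log n)$ closest points in the pool. These short lists do not depend on the shuffles, and no point is on many of them. After discarding the exceptions, each shuffle therefore affects few training samples, and McDiarmid's inequality applies.

$(iii)$ Every sample that the bootstrap could produce is built from two points of the pool. There are only $(6n)^2$ such pairs, so Sauer's lemma reduces the class to polynomially many classifiers.

\subsection{Main Contributions}

$(i)$ {\bf (A shorter proof)} The proof in \cite{sen} uses Taylor expansions to estimate the overlap of random balls, bounds the degree of the resulting random graph, and constructs a balanced coloring. It then conditions on occupancy counts, replaces these by Poisson variables through a theorem of Roos \cite{roos}, and applies the i.i.d.\ VC inequality three times. None of these steps is needed here. Appendix~\ref{app:uniform} replaces them, using the three elementary lemmas of Appendix~\ref{app:tools}.

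$(ii)$ {\bf (A stronger statement)} For a class of VC dimension $V$, we obtain excess risk $O\big(\sqrt{3^dV\log^3 n/n}\big)$ at any fixed confidence level, for every density. The full bound implies that of \cite{sen}, including its dependence on $d$, $V$ and the confidence level (Theorem~\ref{thm:main}).

$(iii)$ {\bf (A complete account)} The second part of the main theorem uses a total variation estimate for one bootstrapped sample \cite[Theorem 1]{sen}. We prove this too, with its original constants (Theorem~\ref{thm:tv}). For this estimate we keep the outline of \cite{sen} and only shorten the calculation.

\subsection{Related Work}

The closest work is \cite{sen}, which already localizes each sample to a neighborhood holding about $\log n$ points. Ghost samples and random permutations go back to Vapnik and Chervonenkis \cite{vc}. Degree bounds for nearest-neighbor graphs go back to Stone \cite{stone}. Our Lemma~\ref{lem:degree} is a weak form of the kissing-number bound of Miller, Teng, Thurston and Vavasis \cite{mttv}, with the usual greedy proof. Combining a degree bound with McDiarmid's inequality is a standard way to concentrate a single nearest-neighbor statistic; see \cite[Chapter 11]{dgl} and \cite{ac}. Our contribution is to apply this combination to the roles of points in a fixed pool, where uniformity over a VC class costs only a union bound.

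Several later papers analyze related samplers. Li et al.~\cite{li} prove total variation consistency of 1-nearest-neighbor sampling. Molavipour, Bassi and Skoglund \cite{mbs} prove concentration when the number of neighbors grows faster than $\sqrt n$. Portier, Truquet and Yamane \cite{pty} bound the error of nearest-neighbor sampling for densities bounded below on a compact support. Ahmad et al.~\cite{akps} give uniform bounds for synthetic oversampling over Lipschitz classes. Chatterjee, Choudhury and Hore \cite{cch} prove uniform concentration for functionals of a nearest-neighbor graph, drawing on general results for nonlinear statistics, and apply it to kernel losses. We know of no other proof of the main theorem of \cite{sen}.

\section{Problem Setting and Algorithm}
\label{sec:setting}

{\bf Problem Setting:} We observe $3n$ i.i.d.\ samples from a density $f(x,y,z)$, where $z\in\RR^d$ and $n\ge2$. They are divided at random into sets $\cU_1,\cU_2,\cU_3$ of size $n$. The distance between two samples is the Euclidean distance between their $Z$-coordinates. Since $Z$ has a density, these distances are almost surely distinct.

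Let $\cG$ be a class of $\{0,1\}$-valued classifiers with VC dimension $1\le V<\infty$. The loss $L(g(u),\ell)$ on a sample $u$ with label $\ell$ is bounded in absolute value by a constant $|L|$. As usual, we assume that suprema over $\cG$ are measurable and that the minimizers below exist. Logarithms are natural, and $\delta\in(0,1)$.

{\bf CI Testing Algorithm:} Algorithm~\ref{alg} restates the procedure analyzed in \cite{sen}.

\begin{algorithm}[h]
\caption{The classifier CI test of \cite{sen}, with threshold $\tau$.}
\label{alg}
\begin{algorithmic}[1]
\State Give label $1$ to each sample of $\cU_1$.
\State For each $(x,y,z)\in\cU_2$, find its nearest neighbor $(x',y',z')\in\cU_3$, and give label $0$ to $(x,y',z)$.
\State Split the $2n$ labeled samples into a training set $S$ and a test set, both of size $n$.
\State Choose $g_S\in\cG$ minimizing $R_S(g)\triangleq\frac1n\sum_{(u,\ell)\in S}L(g(u),\ell)$.
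\State Reject conditional independence if the test error of $g_S$ is at most $1/2-\tau$.
\end{algorithmic}
\end{algorithm}

The split in Line 3 selects $n$ of the $2n$ indices, independently of the data. It may be uniformly random, or balanced between the labels up to rounding; we cover both cases.

{\bf Risk:} Let $\phi$ be the marginal law of one sample with label $0$. Let $q$ be the law under which the label is a fair coin and the sample has law $f$ if $\ell=1$ and $\phi$ if $\ell=0$. Put $R_q(g)\triangleq\EE_q L(g(u),\ell)$, and let $g_q^*$ minimize $R_q$ over $\cG$.

\section{Theoretical Results}

We begin with the distance between $\phi$ and $f^{CI}$. This is the only place where the smoothness assumptions of \cite{sen} are used.

\begin{definition}
The \textbf{total variation distance} is $\dtv(P,Q)\triangleq\sup_h|\EE_Ph-\EE_Qh|$, where $h$ ranges over measurable functions with values in $[0,1]$. The \textbf{low-density mass} of $Z$ is $G(t)\triangleq\PP(f(Z)\le t)$.
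\end{definition}

\begin{assumption}[Smoothness of $f(y|z)$]
\label{as:y}
Let $K_z(a)\triangleq\int f(y|z)\log\frac{f(y|z)}{f(y|a)}\,dy$. For all $z,a\in\RR^d$ with $\|a-z\|\le\epsilon_1$, the Hessian of $K_z$ at $a$ exists and has largest eigenvalue at most $\beta$.
\end{assumption}

\begin{assumption}[Smoothness of $f(z)$]
\label{as:z}
The density $f(z)$ is twice continuously differentiable, and its Hessian has operator norm at most $c_d$. Also $\int f(z)^{1-1/j}dz\le c_3$ for all $j\ge2$.
\end{assumption}

\begin{theorem}
\label{thm:tv}
Let $\omega_d$ be the volume of the unit ball in $\RR^d$. Under Assumptions~\ref{as:y} and~\ref{as:z} there is $n_0$ such that, for all $n\ge n_0$ and all $0<\epsilon<\epsilon_1$,
\[
\dtv(\phi,f^{CI})\le b(n)\triangleq
\frac12\sqrt{\frac\beta4\,\frac{c_3\,2^{1/d}\,\Gamma(1/d)}{(n\omega_d)^{1/d}\,d}+\frac{\beta\epsilon\,G(2c_d\epsilon^2)}4}
+e^{-\frac12n\omega_dc_d\epsilon^{d+2}}+G(2c_d\epsilon^2).
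\]
\end{theorem}

The proof is in Appendix~\ref{app:tv}. We can now state the main theorem.

\begin{theorem}
\label{thm:main}
There are universal constants $C_0,C$ such that the following hold with probability at least $1-2\delta$.

$(i)$ For every density $f$, we have $R_q(g_S)-R_q(g_q^*)\le\rho_n\le\gamma_n$, where
\begin{align*}
\rho_n&\triangleq C_0|L|\left(\sqrt V+\sqrt{\log\tfrac1\delta}\right)\sqrt{\frac{3^d\log^3n}{n}},\\
\gamma_n&\triangleq C|L|\left(\sqrt V+\sqrt{\log\tfrac1\delta}\right)
\left(\left(\frac{\log(n/\delta)}n\right)^{1/3}+\sqrt{\frac{4^d\log(n/\delta)}n}\right).
\end{align*}

$(ii)$ Assume also the conditions of Theorem~\ref{thm:tv}, and let $L$ be the $0$--$1$ loss. Put $r_0\triangleq\frac12(1-\dtv(f,\phi))$. If $R_q(g_q^*)\le r_0+\eta$, then
\[
\frac{1-\dtv(f,f^{CI})}2-\frac{b(n)}2\ \le\ R_q(g_S)\ \le\ \frac{1-\dtv(f,f^{CI})}2+\frac{b(n)}2+\eta+\rho_n.
\]
\end{theorem}

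{\bf Comparison with the original statement:} Theorem 2 of \cite{sen} assumes the conditions of Theorem~\ref{thm:tv} and a Lipschitz density $f(z)$ in both parts, and holds with probability $1-8\delta$. In place of $\rho_n$ it has $\gamma_n$, again with an unspecified universal constant, enlarged by two error terms. These are a remainder $o_n(1/\epsilon)$ added to $4^d\log(n/\delta)$, and a summand $C|L|G(\epsilon)$. It therefore follows from Theorem~\ref{thm:main}.

{\bf Uniform deviations:} The substance of Theorem~\ref{thm:main} is the following VC inequality for the bootstrap.

\begin{theorem}
\label{thm:uniform}
Fix any split in Line 3 of Algorithm~\ref{alg}, and let the loss take values in $[0,1]$. Put
\[
k\triangleq\lceil6\log n\rceil,\qquad r\triangleq V\log(36n^2+1)+\log(1/\delta).
\]
For every density $f$, with probability at least $1-\delta$,
\[
\Delta\triangleq\sup_{g\in\cG}|R_S(g)-\EE R_S(g)|\le164\,k\sqrt{3^d r/n}.
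\]
\end{theorem}

We prove Theorem~\ref{thm:uniform}, and deduce Theorem~\ref{thm:main} from it, in Appendix~\ref{app:gen}.

\section{Conclusion}

The classical permutation proof of the VC inequality extends to the nearest-neighbor bootstrap, provided that the permutation also decides which points serve as neighbors. The dependence between training samples then enters only through the degrees of one fixed graph. Smoothness is needed to compare the bootstrap law with $f^{CI}$, but plays no part in generalization.

\appendix

\section{Guarantees on One Bootstrapped Sample}
\label{app:tv}

As in \cite{sen}, we use Pinsker's inequality and a lower bound on the mass of a small ball. The standard probability integral transform for nearest neighbors (see \cite{bd}) replaces the explicit integrals.

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Take a sample $(X,Y,Z)$ of $\cU_2$ and its nearest neighbor $(X',Y',Z')$ in $\cU_3$, and put $D=\|Z-Z'\|$. Given all the $Z$-coordinates, $X$ and $Y'$ are independent with laws $f(x|Z)$ and $f(y|Z')$. If the second law were $f(y|Z)$, then $(X,Y',Z)$ would have law $f^{CI}$. Hence
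\[
\dtv(\phi,f^{CI})\le\EE T,\qquad T\triangleq\dtv\big(f_{Y|Z}(\cdot|Z),f_{Y|Z}(\cdot|Z')\big).
\]
The function $K_z$ attains its minimum $0$ at $z$, so its gradient vanishes there. When $D\le\epsilon$, Pinsker's inequality and Taylor's theorem thus give $T\le\sqrt{K_Z(Z')/2}\le\sqrt\beta\,D/2$.

Let $W$ be the mass that $f(z)$ gives to the ball of radius $D$ about $Z$. Given $Z$, it is the minimum of $n$ independent uniform variables on $[0,1]$. So $\EE[W|Z]\le1/n$ and $\PP(W\ge t)\le e^{-nt}$. Put $s=\min(D,\epsilon)$ and $A=\{f(Z)>2c_d\epsilon^2\}$. Expand $f$ about $Z$ on the ball of radius $s$. The linear term integrates to zero, so on $A$,
\begin{equation}
\label{eq:ball}
W\ge\omega_ds^d\big(f(Z)-c_ds^2/2\big)\ge\tfrac12\omega_ds^df(Z).
\end{equation}
In particular, $W\ge\omega_dc_d\epsilon^{d+2}$ on $A\cap\{D>\epsilon\}$. Also, \eqref{eq:ball} and Jensen's inequality given $Z$ yield
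\[
\EE[s\mathbf 1_A]\le\alpha_n\triangleq\EE\min\left\{\epsilon_1,\ \Big(\frac2{n\omega_df(Z)}\Big)^{1/d}\right\}.
\]
Using $T\le1$ outside $A\cap\{D\le\epsilon\}$, we obtain
\begin{equation}
\label{eq:tv}
\dtv(\phi,f^{CI})\le\tfrac12\sqrt\beta\,\alpha_n+e^{-n\omega_dc_d\epsilon^{d+2}}+G(2c_d\epsilon^2).
\end{equation}

Multiply the minimum defining $\alpha_n$ by $n^{1/(2d)}$. The product tends to zero almost surely. Since $\min(a,b)\le\sqrt{ab}$, it is at most a constant times $f(Z)^{-1/(2d)}$, which is integrable by Assumption~\ref{as:z} with $j=2d$. Dominated convergence gives $\alpha_n=o(n^{-1/(2d)})$. The first term of $b(n)$ is at least $\kappa\sqrt\beta\,n^{-1/(2d)}$, where $\kappa>0$ depends only on $c_3$ and $d$. So the right side of \eqref{eq:tv} is at most $b(n)$ for all $n$ beyond a threshold that does not depend on $\epsilon$.
\end{proof}

\section{Generalization Bounds for the Classifier}
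\label{app:gen}

\subsection{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}

Write $\|\xi\|_r=(\EE|\xi|^r)^{1/r}$ and $\sigma\triangleq6k\sqrt{3^d/n}$. Note that $r\ge2$ and $k\le6n$.

{\bf Step $(i)$: Pooling and shuffling.} Draw a pool $P$ of $6n$ i.i.d.\ samples from $f$, arranged in $n$ rows of six. Shuffle the entries within the rows by independent uniform permutations $\pi_1,\dots,\pi_n$. Use columns $1,2,3$ as $\cU_1,\cU_2,\cU_3$ to build $S$. Thus each training sample is generated by the point in one of $n$ prescribed cells of columns $1$ and $2$. Build $S'$ from columns $4,5,6$ in the same way. The shuffled array is still i.i.d., so $S$ has the required law and $S'$ is an independent copy of it. By Jensen's inequality,
\begin{equation}
\label{eq:ghost}
\|\Delta\|_r\le\Big\|\sup_g|R_S(g)-R_{S'}(g)|\Big\|_r .
\end{equation}
We now fix $P$. Until the last paragraph, expectations and norms refer to the shuffles alone.

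{\bf Step $(ii)$: One classifier.} For $p\in P$, let $N(p)$ consist of the $k$ points of $P$ closest to $p$, including $p$ itself. Call $p$ \emph{bad} if no point of $N(p)$ lands in column $3$. If $N(p)$ has $k_i$ points in row $i$, then
\[
\PP(p\text{ is bad})=\prod_{i=1}^n(1-k_i/6)\le e^{-k/6}\le1/n .
\]
Let $nB$ be the number of bad points. Let $nF_g$ be the total loss of $g$ on those training samples whose generating point is not bad. Then
\begin{equation}
\label{eq:trunc}
|R_S(g)-F_g|\le B\quad\text{for all }g,\qquad \EE B\le6/n\le\sigma .
\end{equation}

Both $nB$ and $nF_g$ are sums over $p\in P$ of terms in $[0,1]$, and \emph{the term of $p$ depends only on where the points of $N(p)$ land}. Indeed, these positions determine whether $p$ is bad, whether it generates a training sample, and with which label. If $p$ is in column $2$ and is not bad, then its nearest neighbor in column $3$ belongs to $N(p)$, so they determine that neighbor as well.

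Changing $\pi_i$ therefore changes either sum by at most $a_i$, the number of $p$ for which $N(p)$ meets row $i$. Lemma~\ref{lem:degree} gives $a_i\le6\cdot3^dk$, and $\sum_ia_i\le\sum_p|N(p)|=6nk$. Hence
\[
\sum_i(a_i/n)^2\le(6\cdot3^dk)(6nk)/n^2=\sigma^2 .
\]
McDiarmid's inequality (Lemma~\ref{lem:mcd}) now gives
\begin{equation}
\label{eq:one}
\|F_g-\EE F_g\|_r\le\sigma\sqrt r,\qquad \|B\|_r\le\EE B+\sigma\sqrt r\le2\sigma\sqrt r .
\end{equation}

{\bf Step $(iii)$: All classifiers.} Whatever the shuffles, every training sample lies in the fixed set $\{(x_p,y_{p'},z_p):p,p'\in P\}$, which has at most $36n^2$ elements. By Sauer's lemma (Lemma~\ref{lem:sauer}), there are at most $(36n^2+1)^V\le e^r$ distinct functions $F_g$ of the shuffles. Bounding a maximum of $r$-th powers by their sum, and using \eqref{eq:trunc} and \eqref{eq:one}, we get
\[
\Big\|\sup_g|R_S(g)-\EE F_g|\Big\|_r\le\|B\|_r+e\,\sup_g\|F_g-\EE F_g\|_r\le5\sigma\sqrt r .
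\]
Given $P$, the sets $S$ and $S'$ have the same law. So this bound also holds for $S'$, with the same centers $\EE F_g$. The triangle inequality gives $\|\sup_g|R_S(g)-R_{S'}(g)|\|_r\le10\sigma\sqrt r$.

Finally, average the $r$-th power of this bound over $P$. By \eqref{eq:ghost}, $\|\Delta\|_r\le10\sigma\sqrt r$. Markov's inequality gives $\PP(\Delta>10e\sigma\sqrt r)\le e^{-r}\le\delta$, and $60e<164$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf Part $(i)$.} Suppose first that the loss takes values in $[0,1]$. If the split selects $m$ samples with label $0$, then for every $g$,
\[
\big|\EE[R_S(g)\mid\text{split}]-R_q(g)\big|\le|m/n-1/2| .
\]
For a balanced split, the right side is at most $1/(2n)$. For a uniformly random split, Hoeffding's inequality for sampling without replacement \cite[Section 6]{hoeffding} gives $\PP(|m/n-1/2|>t)\le2e^{-2nt^2}$. In both cases it is at most $\sqrt{r/n}$ with probability at least $1-\delta$. Apply Theorem~\ref{thm:uniform} given the split. Since $R_S(g_S)\le R_S(g_q^*)$, with probability at least $1-2\delta$,
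\[
R_q(g_S)-R_q(g_q^*)\le2\sup_g|R_S(g)-R_q(g)|\le330\,k\sqrt{3^dr/n}.
\]
Rescaling a general loss to $[0,1]$ costs a factor $2|L|$. For $n\ge2$ we have $k\le8\log n$ and $r\le8(V+\log\frac1\delta)\log n$, which gives the bound $\rho_n$.

To compare $\rho_n$ with $\gamma_n$, put $t=\log n$. If $t^2\le(4/3)^d$, then $3^dt^2\le4^d$. Otherwise $3^d\le(4/3)^{4d}<t^8$. In both cases $3^dt^2\le4^d+t^{10}$, and so
\[
\sqrt{\frac{3^dt^3}n}\le\sqrt{\frac{4^dt}n}+\sqrt{\frac{t^{11}}n}
=\sqrt{\frac{4^dt}n}+t^{31/6}e^{-t/6}\Big(\frac tn\Big)^{1/3}.
\]
The factor $t^{31/6}e^{-t/6}$ is bounded on $t>0$, and $t\le\log(n/\delta)$. Thus $\rho_n\le\gamma_n$ for a universal $C$.

{\bf Part $(ii)$.} For the $0$--$1$ loss, every classifier satisfies $R_q(g)=\frac12(1-\EE_fg+\EE_\phi g)\ge r_0$. On the event of part $(i)$ we therefore have $r_0\le R_q(g_S)\le r_0+\eta+\rho_n$. By the triangle inequality and Theorem~\ref{thm:tv},
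\[
\Big|r_0-\tfrac12\big(1-\dtv(f,f^{CI})\big)\Big|\le\tfrac12\dtv(\phi,f^{CI})\le\tfrac12b(n).
\]
Both inequalities of part $(ii)$ follow. \qed

\section{Tools from probability and geometry}
\label{app:tools}

\begin{lemma}[McDiarmid's inequality \cite{mcd}]
\label{lem:mcd}
Let $F$ be a function of independent random variables that changes by at most $b_i$ when only the $i$-th variable changes, and let $\sum_ib_i^2\le\sigma^2$. Then $\PP(|F-\EE F|>t)\le2e^{-2t^2/\sigma^2}$ for $t>0$. Consequently, $\|F-\EE F\|_r\le\sigma\sqrt r$ for $r\ge2$.
\end{lemma}

The moment bound follows by integrating the tail and using $\Gamma(1+x)\le x^x$ for $x\ge1$:
\[
\EE|F-\EE F|^r\le2(\sigma^2/2)^{r/2}\,\Gamma(1+r/2)\le2^{1-r}(\sigma\sqrt r)^r .
\]

\begin{lemma}[Sauer's lemma \cite{sauer}]
\label{lem:sauer}
A class of $\{0,1\}$-valued functions with VC dimension $V$ has at most $\sum_{j\le V}\binom Mj\le(M+1)^V$ distinct restrictions to any set of $M$ points.
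\end{lemma}

\begin{lemma}[Degree bound; cf.~\cite{stone,mttv}]
\label{lem:degree}
Let $P\subset\RR^d$ be finite with distinct pairwise distances. For $p\in P$, let $N(p)$ consist of the $k$ points of $P$ closest to $p$, including $p$. Then each $w\in P$ belongs to $N(p)$ for at most $3^dk$ points $p$.
\end{lemma}

\begin{proof}
Let $I=\{p:w\in N(p)\}$; we may assume $I\ne\{w\}$. Repeatedly select the remaining point $p$ of $I$ farthest from $w$ and delete the points of $N(p)$, until nothing remains. Each round deletes at most $k$ points. The first round deletes $w$, so $w$ is never selected.

If $p'$ is selected after $p$, then $p'\notin N(p)$ and $w\in N(p)$, so $\|p'-p\|\ge\|w-p\|\ge\|w-p'\|$. Thus $pp'$ is a longest side of the triangle $wpp'$, and the angle at $w$ is at least $60^\circ$. The unit vectors pointing from $w$ to the selected points are therefore at mutual distance at least $1$. The open balls of radius $1/2$ about these vectors are disjoint and lie in a ball of radius $3/2$. Comparing volumes shows that there are at most $3^d$ rounds.
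\end{proof}

\end{document}
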